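# 1-D Unbalanced Optimal Transport in Polylogarithmic Depth: Multilevel Solvers and Hardness of Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

On the line, balanced optimal transport (OT) amounts to prefix sums and a merge, so it takes near-linear work and logarithmic parallel depth. We study how much of this survives for unbalanced OT (UOT). Let $n$ be the number of atoms and $L=\log(nU/\delta)$, where $U$ bounds the range of the data and $\delta$ is the accuracy. Operations on reals have unit cost.

The first contribution is a deterministic two-marginal solver with work $O(nL^9)$ and depth $O(L^6)$. It applies to every finite Monge cost and every entropy function of polynomial growth, smooth or not. The second treats $K$ marginals with Kullback-Leibler (KL) penalties and any finite submodular cost, which includes barycenters. Its work is $n(\kappa L)^{O(1)}$ and its depth is $(\kappa L)^{O(1)}$, where $\kappa\ge K$ is the inverse of the smallest barycentric weight. The last shows that quadratic KL barycenters of $K$ measures on the line encode minimum cuts in arbitrary $K$-vertex graphs. For unbounded $K$, with data and accuracy given in binary, computing their plans is P-hard, whereas the balanced problem is in NC.

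## 1 Introduction

**Optimal transport on the line.** A matrix $C\in\mathbb R^{N\times M}$ is *Monge* if
$$C_{i,j}+C_{i+1,j+1}\le C_{i,j+1}+C_{i+1,j}.$$
This holds when $C_{i,j}$ is a convex function of $x_i-y_j$ and the points are sorted. The monotone coupling is then optimal for balanced OT [2]. It is obtained by merging two lists of cumulative sums, which is both cheap and parallel.

**Unbalanced optimal transport.** An entropy function $\varphi$ is convex, nonnegative and lower semicontinuous on $\mathbb R_+$, with $\varphi(1)=0$. For positive weights $(\alpha,\beta)$, the UOT problem [3] is
$$\mathrm{UOT}(\alpha,\beta)\triangleq\inf_{\pi\ge0}\ \langle\pi,C\rangle+\sum_i\alpha_i\varphi_1\Big(\frac{\pi_{1,i}}{\alpha_i}\Big)+\sum_j\beta_j\varphi_2\Big(\frac{\pi_{2,j}}{\beta_j}\Big),\tag{1}$$
where $\pi_1,\pi_2$ are the marginals of $\pi$. A monotone plan is still optimal, but its marginals are now unknown. We write $m(\alpha)$ for the total mass of $\alpha$.

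**Frank-Wolfe and its limitation.** Séjourné, Vialard and Peyré [1] set out to make UOT as cheap as OT. In 1-D they apply Frank-Wolfe to a translation invariant dual, so that each step is a balanced problem. Their method is now a building block of sliced UOT [4]. Each step is fast, but the general error bound after $t$ steps is $O(1/t)$, and the linear rates of [5] involve condition numbers of the instance.

**Solving 1-D UOT problems.** For partial transport with convex costs, the algorithms of [6, 7] take quadratic time in the worst case. Near-linear time is achieved for total variation penalties with tree metrics [8], and for partial matchings of unit masses when the cost is $|x-y|$ [9] or an integer power of it [10]. A network simplex method covers smooth penalties [11]. These methods proceed by successive augmentations, pivots or dynamic programming steps, and come with no polylogarithmic bound on depth.

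**Parallel solvers.** For general costs, OT can be solved in depth nearly proportional to $1/\delta$, with at least quadratic work [12]. Domain decomposition gives a convergent parallel method for entropic UOT [13]. Row minima of Monge matrices, which correspond to leaving one marginal free and fixing the other, have efficient parallel algorithms [14]. We know of no earlier method for (1) that combines near-linear work with depth polylogarithmic in both $n$ and $1/\delta$, even for the quadratic cost with KL penalties.

**Model of computation.** We use a parallel random access machine with concurrent reads. Arithmetic on reals, comparisons, $\exp$, $\log$, and one evaluation of the cost or of an entropy each take one step. *Work* is the total number of steps and *depth* is the parallel time. Sorting $m$ numbers takes work $O(m\log m)$ and depth $O(\log m)$ [15], and prefix sums cost no more. Throughout, $U\ge2$, $0<\delta\le1/2$ and $L\triangleq\lceil\log_2(nU/\delta)\rceil$.

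**Contributions.** Section 2 shows that, when masses change by bounded factors, (1) is approximated by a convex problem on a path. Section 3 turns this into a multilevel solver of depth $O(L^6)$ for entropies of polynomial growth (Theorem 1). The solver replaces the single global translation of [1] by independent translations on dyadic windows. Section 4 treats KL barycenters in depth $(\kappa L)^{O(1)}$ (Theorem 2). Section 5 shows that removing the dependence on $K$ would give an equally efficient parallel algorithm for directed minimum cut (Theorem 3).

Several tools are borrowed. Sign-compatible decompositions are classical for network flows [16]. Comparing a model with the objective after shrinking the step comes from iterative refinement [17]. Shifted quantile couplings appear in transport on the circle [18]. The monotone interpolation of Lemma 3 is due to Tai [19], and Lemma 2 is a localization estimate for electrical flows in the spirit of [20]. The link between total variation denoising and cuts is standard [21].

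## 2 Properties of the 1-D problem

**Assumption A.** The matrix $C$ is Monge, $0\le C\le U$, and all weights lie in $[1/U,U]$. For a fixed constant $\nu$, one has $\varphi_k(x)\le U(x^\nu+x^{-\nu})$ for all $x>0$. We also allow $\varphi_2$ to be the indicator of $\{1\}$, which imposes $\pi_2=\beta$.

This covers the KL, Berg, Hellinger, quadratic and total variation penalties. Implied constants may depend on $\nu$.

**Marginal formulation.** We view rows and columns as $n=N+M$ *atoms*, with sign $\varepsilon_e=1$ for a row and $\varepsilon_e=-1$ for a column. A vector $a\in\mathbb R_+^n$ is *balanced* if $\sum_e\varepsilon_ea_e=0$, and $W(a)$ then denotes the OT cost between its two parts. Problem (1) minimizes
$$F(a)\triangleq W(a)+\sum_eP_e(a_e)\ \ge0,$$
where $P_e$ is the convex penalty of atom $e$.

Plans of mass at most $nU$ suffice. This is clear if $\pi_2=\beta$. Otherwise, an entry whose row and column both exceed their weights can be lowered without increasing the objective. Once this is done for every entry, the mass is at most $m(\alpha)+m(\beta)$.

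Let $u$ equal $m(\beta)/N$ on rows and $\beta$ on columns, so that $F(u)\le2^{O(L)}$. Put $\eta=\delta/(3F(u)+3)$. By convexity, replacing $a$ by $(1-\eta)a+\eta u$ costs at most $\delta/3$. We can therefore work on
$$\Omega\triangleq\{a\text{ balanced}:\ \eta u_e\le a_e\le2nU\},$$
with the interval of each column reduced to a point when $\pi_2=\beta$ is imposed. On these intervals each $P_e$ is $2^{O(L)}$-Lipschitz, by convexity and the growth bound. Moreover $|\log(a_e/u_e)|\le\ell_0$ for some $\ell_0=O(L)$.

**A stable path.** For $\mu>0$, let $a^\mu$ be the minimizer on $\Omega$ of $F_\mu(a)\triangleq F(a)+\mu\,\mathrm{KL}(a|u)$.

**Proposition 1.** *For all $\mu,\mu'>0$, one has $\|\log a^{\mu'}-\log a^\mu\|_\infty\le2\ell_0|\mu'-\mu|/\mu$.*

*Proof.* Write $a=a^\mu$, $a'=a^{\mu'}$ and $\zeta=\ell_0|\mu'-\mu|$. The function $W$ is polyhedral and $u$ lies in the relative interior of the product of intervals, so the subdifferential sum rule applies. It gives optimal OT potentials $f$ for $a$ such that $-f_e-\mu\log(a_e/u_e)$ is a subgradient at $a_e$ of $P_e$, restricted to its interval. Define $f'$ likewise. Monotonicity of subgradients yields
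$$\begin{aligned}a'_e>a_e&\ \Rightarrow\ f'_e-f_e\le\zeta-\mu\log(a'_e/a_e),\\ a'_e<a_e&\ \Rightarrow\ f'_e-f_e\ge-\zeta+\mu\log(a_e/a'_e).\end{aligned}\tag{2}$$
This proves the claim for atoms with $|f'_e-f_e|\le\zeta$.

Let $I$ be the set of rows with $f'-f>\zeta$, and $J$ the set of columns with $f'-f<-\zeta$. By (2), $a'\le a$ on $I$ and $a'\ge a$ on $J$. On the support of an optimal plan for $a$ one has $f'_i+f'_j\le f_i+f_j$, so rows of $I$ send mass only to $J$. In an optimal plan for $a'$ the inequality is reversed, so columns of $J$ receive mass only from $I$. Hence
$$a'(I)\le a(I)\le a(J)\le a'(J)\le a'(I),$$
and $a'=a$ on $I\cup J$. Exchanging rows and columns treats the remaining atoms. ∎

**A model on a path.** Fix $a\in\Omega$. Let $t_e(a)$ be the total mass of the atoms preceding $e$ in its own marginal. Number the atoms $1,\dots,n$ so that $t_p\triangleq t_p(a)$ is nondecreasing.

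This order defines a staircase, made of the cells $(i,j)$ for which the rows up to $i$ and the columns up to $j$ form an initial segment. Let $f$ satisfy $f_i+f_j=C_{i,j}$ on the staircase, and vanish at the first row. It is computed by prefix sums, and $|f|\le nU$.

If $p<q$ are row $i+1$ and column $j+1$, in either order and with $i,j\ge1$, set
$$w_{pq}\triangleq C_{i,j+1}+C_{i+1,j}-C_{i,j}-C_{i+1,j+1}\ge0.$$
Set $w_{pq}=0$ otherwise. Let $\Delta_p(x)$ be the change of the separable part of $F_\mu$ when $a_p$ becomes $a_p+x$. For a perturbation $v$, define
$$G_p(v)\triangleq\sum_{r\le p}\varepsilon_rv_r,\qquad V_p(y)\triangleq\sum_{q>p}w_{pq}\Big(y-\frac{t_q-t_p}2\Big)^+,$$
$$\mathcal M(v)\triangleq\langle f,v\rangle+\sum_p\Delta_p(v_p)+\sum_pV_p\big(\varepsilon_pG_{p-1}(v)\big).$$

**Proposition 2.** *If $a+v\in\Omega$ and $|v|\le a/2$, then*
$$3\,\mathcal M(v/3)\le F_\mu(a+v)-F_\mu(a)\le\mathcal M(v).$$

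*Proof.* We first show that every balanced $b$ satisfies
$$W(b)=\langle f,b\rangle+\sum_{p<q}w_{pq}\big(t_p(b)-t_q(b)\big)^+.\tag{3}$$
By telescoping, $C_{x,y}$ equals $C_{x,1}+C_{N,y}-C_{N,1}$ plus the sum of the mixed differences $w$ over $i\ge x$ and $j<y$. The monotone plan gives the set $\{x\le i,\ y>j\}$ the mass $(t_{\text{row }i+1}(b)-t_{\text{column }j+1}(b))^+$. Using $z^+=(-z)^++z$ for the pairs whose column comes first, we get (3) with some linear form in place of $f$. If $b$ is a unit mass on a staircase cell, then $t_p(b)$ is nondecreasing in $p$ and the sum vanishes. This identifies the linear form with $f$ on balanced vectors.

The sum in (3) also vanishes at $b=a$. For $p<q$ in different marginals,
$$t_p(a+v)-t_q(a+v)=\varepsilon_pG_{p-1}(v)-\Big[t_q-t_p+\sum_{p<r<q,\ \varepsilon_r=\varepsilon_q}v_r\Big].$$
The atoms $r$ in the last sum have total $a$-mass at most $t_q-t_p$. So the bracket lies between $\frac12(t_q-t_p)$ and $\frac32(t_q-t_p)$. The lower end gives the right inequality. The upper end gives the left one, since $3\Delta_p(v_p/3)\le\Delta_p(v_p)$ by convexity. ∎

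## 3 Multilevel solver in 1-D

Fix an *anchor* $\bar a\in\Omega$ and the box
$$\mathcal B\triangleq\{a\in\Omega:\ \|\log a-\log\bar a\|_\infty\le1/5\}.$$
Since $e^{2/5}<3/2$, Proposition 2 applies to any two points of $\mathcal B$. Let $a\in\mathcal B$ be the current point, and let $\Lambda$ be a large constant multiple of $L$.

**Shifted potentials.** A *height* is a power of two $c\in[2^{-\Lambda},4n^2U]$. The right derivative
$$V_p'(c)=\sum_{q>p,\ t_q-t_p\le2c}w_{pq}$$
runs over consecutive atoms of one marginal. It telescopes to four entries of $C$, located by one binary search. For a sign $\sigma=\pm1$, put
$$f^{\sigma,c}_p\triangleq f_p+\sigma\varepsilon_p\sum_{q>p,\ \varepsilon_q=\sigma}V'_q(c).$$
These vectors are computed by prefix sums, and they satisfy
$$\langle f^{\sigma,c},v\rangle=\langle f,v\rangle+\sum_{q:\ \varepsilon_q=\sigma}V_q'(c)\,\sigma G_{q-1}(v).\tag{4}$$

**Local translations.** A *window* $J$ is an internal node of a balanced binary tree with leaves $1,\dots,n$. Its left and right halves are $J^-$ and $J^+$. A vector $v$ supported in $J$ is *admissible* for $(\sigma,c,J)$ if $a+v\in\mathcal B$ and
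$$\sigma\varepsilon_pv_p\ge0\text{ on }J^-,\qquad\sigma\varepsilon_pv_p\le0\text{ on }J^+,\qquad\sum_{J^-}|v_p|=\sum_{J^+}|v_p|\le c.$$
In that case $0\le\sigma G(v)\le c$, and $G_p(v)=0$ unless $p,p+1\in J$.

The box gives an interval of allowed values for each $v_p$. Let $\tilde\Delta_p\ge\Delta_p$ be the piecewise linear interpolant of $\Delta_p$ at $0$ and at $2^{-j}$ times each end of this interval, for $0\le j\le\Lambda$. The local problem is
$$\min\Big\{\langle f^{\sigma,c},v\rangle+\sum_{p\in J}\tilde\Delta_p(v_p):\ v\text{ admissible for }(\sigma,c,J)\Big\}.\tag{5}$$
To solve it, write the objective in the variables $|v_p|$ and sort its linear pieces by slope in each half. Take equal amounts from the two lists, cheapest first. Stop when the two slopes have a nonnegative sum, a list is exhausted, or the amount reaches $c$. Sorting and prefix sums do this with work $O(|J|L^2)$ and depth $O(L)$. The multiplier of the equality constraint plays the role of the translation in [1].

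> **Algorithm 1: Sweep$(a,\mu,\mathcal B)$**
> 1. Order the atoms, and compute $f$ and every $f^{\sigma,c}$.
> 2. Solve (5) for all $(\sigma,c,J)$ in parallel.
> 3. Group the problems by sign, height and level of $J$ in the tree.
> 4. Choose the group with the smallest total value. Return $a$ plus the sum of its solutions.

There are $T=O(L^2)$ groups, so a sweep has work $O(nL^4)$ and depth $O(L)$.

**Proposition 3.** *Assume $a^\mu\in\mathcal B$ and $\mu\le2^{O(L)}$, and let $\Gamma(a)=F_\mu(a)-F_\mu(a^\mu)$. The output $a^+$ of a sweep lies in $\mathcal B$ and satisfies*
$$\Gamma(a^+)\le\Big(1-\frac1{6T}\Big)\Gamma(a)+2^{O(L)-\Lambda},$$
*where the implied constant does not depend on $\Lambda$.*

*Proof.* The windows of a group are disjoint. The sum $v$ of their solutions therefore satisfies $a+v\in\mathcal B$ and $0\le\sigma G(v)\le c$. One has $V_q(y)\le V_q'(c)y$ on $[0,c]$ and $V_q(y)=0$ for $y\le0$. By (4) and Proposition 2, the change of $F_\mu$ is at most the total value of the group. It thus suffices to show that the values of all problems (5) add up to at most $-\Gamma(a)/6+T2^{O(L)-\Lambda}$.

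Let $v^*=(a^\mu-a)/3$ and $G=G(v^*)$, so that $G_0=G_n=0$. Proposition 2 gives $\mathcal M(v^*)\le-\Gamma(a)/3$.

For $y>0$ and $\sigma=\pm1$, split $\{p:\sigma G_p>y\}$ into maximal intervals $\{l,\dots,r-1\}$. Attach to each interval the vector with $\varepsilon_lv_l=\sigma$, $\varepsilon_rv_r=-\sigma$ and no other nonzero entry. Its two entries have the signs of $v^*_l$ and $v^*_r$. Summing these vectors and integrating over $y$ gives $v^*$.

Assign each interval to the unique window with $l\in J^-$ and $r\in J^+$. For given $(\sigma,y)$, a window receives at most one interval, because any such interval contains the last index of $J^-$. Let $v^{\sigma,c,J}$ be the integral over $y\in[c,2c]$ of the vector assigned to $J$. It lies between $0$ and $v^*$ in each coordinate and is admissible. Moreover,
$$v^*=v^0+\sum v^{\sigma,c,J},$$
where $v^0$ collects the levels $y<2^{-\Lambda}$ and satisfies $|v^0_p|\le2^{1-\Lambda}$.

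A convex function vanishing at $0$ is superadditive on numbers of the same sign. We apply this to $x\mapsto f_px+\Delta_p(x)$. The extra terms in (4) contribute, for each $q$,
$$\sum_cV_q'(c)\min\big\{c,(\varepsilon_qG_{q-1}-c)^+\big\}\le V_q(\varepsilon_qG_{q-1}),$$
because $V_q'$ is nonnegative and nondecreasing. Bounding the contribution of $v^0$ by the Lipschitz constants, we obtain
$$\sum_{\sigma,c,J}\Big[\langle f^{\sigma,c},v^{\sigma,c,J}\rangle+\sum_p\Delta_p(v_p^{\sigma,c,J})\Big]\le\mathcal M(v^*)+2^{O(L)-\Lambda}.\tag{6}$$

It remains to pass to $\tilde\Delta_p$. If a nonzero knot $z$ lies between $x/2$ and $x$, convexity gives
$$\tilde\Delta_p(x/2)\le\frac{x}{2z}\Delta_p(z)\le\frac12\Delta_p(x).$$
Otherwise $|x|\le2nU\,2^{-\Lambda}$, and $\tilde\Delta_p(x/2)\le\frac12\Delta_p(x)+2^{O(L)-\Lambda}$. Using $v^{\sigma,c,J}/2$ as a competitor in (5), and applying (6), ends the proof. ∎

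**Theorem 1.** *Under Assumption A, a deterministic algorithm computes a $\delta$-optimal plan for (1), with fewer than $n$ nonzero entries, using work $O(nL^9)$ and depth $O(L^6)$.*

*Proof.* On $\Omega$, the function $F_\mu$ is $\mu/(2nU)$-strongly convex and all coordinates are at least $2^{-O(L)}$. Hence a gap of $\mu\,2^{-O(L)}$ forces
$$\|\log a-\log a^\mu\|_\infty\le1/10.\tag{7}$$
The gap of $u$ is at most $F(u)$ for every $\mu$. So (7) holds for $a=u$ and a suitable starting value $\mu=2^{O(L)}$.

A *stage* takes the current point as anchor and multiplies $\mu$ by $1-1/(20\ell_0)$. By (7) and Proposition 1, the new minimizer lies in $\mathcal B$. The stage then performs $O(TL)=O(L^3)$ sweeps. If $\Lambda/L$ is large enough, Proposition 3 shows that this restores (7) and leaves a gap of at most $\delta/3$.

After $O(L^2)$ stages, $\mu\,\mathrm{KL}(\cdot|u)\le\delta/3$ on $\Omega$. The current point is then $\delta$-optimal for $F$, and we return its monotone plan. There are $O(L^5)$ sweeps in total. ∎

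For total variation penalties with integer data, (1) is an integral minimum cost flow problem. Taking $\delta=1/4$ and rounding then gives its exact value.

## 4 Barycenters

**Multi-marginal formulation.** Consider positive histograms $\alpha_k\in\mathbb R^{N_k}$ for $k=1,\dots,K$, with $K\ge2$ and $n=\sum_kN_k$. Take weights $\omega_k>0$ of sum one, and put $\kappa=1/\min_k\omega_k$. The problem is
$$\min_{\gamma\ge0}\ \langle\gamma,\mathcal C\rangle+\rho\sum_k\omega_k\,\mathrm{KL}(\gamma_k|\alpha_k),\tag{8}$$
where $\mathcal C$ is submodular on the grid of indices:
$$\mathcal C(x\wedge y)+\mathcal C(x\vee y)\le\mathcal C(x)+\mathcal C(y).$$
An example is the barycentric cost $\min_b\sum_k\omega_k|x_{k,i_k}-b|^2$ on sorted points. For this cost, (8) is equivalent to the unbalanced barycenter problem, and the barycenter is the image of $\gamma$ under the weighted mean [1, Section 5].

**Removing the mass.** Let $a=(a_1,\dots,a_K)$ be positive probability vectors. Their *breakpoints* are the cumulative sums $A_{k,i}$, $1\le i<N_k$. Their quantile functions are $Q_k(t)=1+\#\{i:A_{k,i}\le t\}$. For a submodular cost, the balanced multi-marginal value is
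$$W(a)=\int_0^1\mathcal C(Q(t))\,dt,$$
and it is convex in $a$ [22, 23]. Put
$$E(a)\triangleq W(a)+\rho\sum_k\omega_k\sum_ia_{k,i}\log\frac{a_{k,i}}{\alpha_{k,i}}.$$
The monotone plan with marginals $ma$ has objective $mE(a)+\rho(m\log m-m)+\rho\sum_k\omega_km(\alpha_k)$. The best mass is $m=e^{-E(a)/\rho}$, which gives
$$\rho\sum_k\omega_km(\alpha_k)-\rho\,e^{-E(a)/\rho}.\tag{9}$$
This is the primal counterpart of the closed form translation in [1]. It remains to minimize $E$.

**Moving a subset of the measures.** Let $S\subset[K]$. Let $\psi$ vanish at $0$ and $1$ and have Lipschitz constant less than one. We write $v(S,\psi)$ for the perturbation of $a$ that moves each breakpoint $A$ of a measure in $S$ to $A+\psi(A)$. It is linear in $\psi$.

Let $b$ be another tuple of probability vectors, with $0<b\le16a$. Let $T_k$ be the piecewise linear bijection of $[0,1]$ sending the breakpoints of $a_k$ to those of $b_k$, and put $D_k=T_k-\mathrm{id}$. Define
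$$g_S\triangleq\Big(\min_{k\in S}D_k-\max_{l\notin S}D_l\Big)^+\quad(\emptyset\ne S\ne[K]),\qquad g_{[K]}\triangleq\min_kD_k.$$
The next result splits a step towards $b$ into independent moves, with no loss in the transport cost.

**Proposition 4.** *Let $0<\theta\le1/16$. For each nonempty $S$, take finitely many functions $\psi_{S,r}$ as above whose sum equals $\theta g_S$ at every breakpoint of $a$. Assume they are nonnegative when $S\ne[K]$. Then $\sum_{S,r}v(S,\psi_{S,r})=\theta(b-a)$ and*
$$\sum_{S,r}\big[W(a+v(S,\psi_{S,r}))-W(a)\big]\le\theta\,[W(b)-W(a)].$$

*Proof.* The first claim follows from $D_k=\sum_{S\ni k}g_S$. It implies that subtracting a separable function from $\mathcal C$ changes both sides of the inequality equally.

Let $u_1<\dots<u_m$ be the distinct breakpoints of $a$, and $x^0\le\dots\le x^m$ the successive values of $Q$. Each $x^i$ uses a coordinate value that the earlier ones do not. We can therefore subtract a separable function so that $\mathcal C(x^i)=0$ for all $i$. Then $W(a)=0$, and moves with $S=[K]$ also cost zero.

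For a proper subset $S$, let $c_S(i,j)$ be the cost of the point equal to $x^i$ on $S$ and to $x^j$ off $S$. Put $w_S(i,i)=c_S(i-1,i)$ and, for $i<j$,
$$w_S(i,j)=c_S(i-1,j)+c_S(i,j-1)-c_S(i,j)-c_S(i-1,j-1)\ge0.$$
Induction on $j-i$ gives $c_S(i,j)=\sum_{i<i'\le j'\le j}w_S(i',j')$ for $i\le j$.

The function $\hat c(t)=\mathcal C(Q_1(t_1),\dots,Q_K(t_K))$ is submodular and vanishes on constant vectors. Hence $\hat c(t)\ge\hat c(t\wedge y\mathbf 1)+\hat c(t\vee y\mathbf 1)$ for every $y$. Applying this at each value taken by $t$ leaves only two-valued vectors, and yields
$$\hat c(t)\ge\sum_S\sum_{i\le j}w_S(i,j)\,\mathbf 1\Big\{\max_{k\in S}t_k<u_i,\ \ u_j\le\min_{l\notin S}t_l\Big\}.\tag{10}$$
Equality holds when $t$ takes at most two values.

Insert $t_k=T_k^{-1}(y)$ in (10) and integrate over $y$. Since each $T_l$ is $16$-Lipschitz,
$$\begin{aligned}W(b)&\ge\sum_S\sum_{i\le j}w_S(i,j)\Big(\min_{k\in S}T_k(u_i)-\max_{l\notin S}T_l(u_j)\Big)^+\\&\ge\sum_S\sum_{i\le j}w_S(i,j)\big(g_S(u_i)-16(u_j-u_i)\big)^+.\end{aligned}$$
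The terms with $i=j$ are equal in the two sums, so their signs do not matter. For $\psi\ge0$, the equality case of (10) gives
$$W(a+v(S,\psi))=\sum_{i\le j}w_S(i,j)\big(\psi(u_i)-(u_j-u_i)\big)^+.$$
Finally, for $d\ge0$,
$$\sum_r(\psi_{S,r}(u_i)-d)^+\le(\theta g_S(u_i)-d)^+\le\theta\,(g_S(u_i)-16d)^+,$$
with equality when $d=0$. Summing against $w_S(i,j)$ concludes. ∎

**The solver.** We take for $\psi$ multiples of dyadic tents. For fixed $\psi$, the function $S\mapsto W(a+v(S,\psi))$ is submodular. Indeed, its integrand at time $y$ picks each coordinate from one of the two comparable points $Q(y)$ and $Q((\mathrm{id}+\psi)^{-1}y)$. The best subset can thus be found in time polynomial in $K$, independently for each tent.

**Theorem 2.** *Let $\mathcal C$ be submodular with $0\le\mathcal C\le U$, and let $\rho$ and all $\alpha_{k,i}$ lie in $[1/U,U]$. A deterministic algorithm computes a $\delta$-optimal plan for (8), with at most $n$ nonzero entries, using work $n(\kappa L)^{O(1)}$ and depth $(\kappa L)^{O(1)}$. The exponents are absolute constants.*

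*Proof.* See Appendix A. ∎

## 5 Hardness for many measures

For the quadratic cost, a balanced barycenter is obtained by sorting all breakpoints and taking prefix sums. This has logarithmic depth for every $K$. The unbalanced problem behaves differently.

**Theorem 3.** *Consider a directed minimum $s$-$t$ cut instance with $K$ vertices, none isolated, and $m\ge2$ arcs, none a loop. Let the capacities be positive integers of sum $U$. With work $O(m\log m)$ and depth $O(\log m)$, one can build $K$ measures on the line with $2m+K$ atoms in total, and numbers $\rho,\delta>0$, all given by rationals of $O(\log U)$ bits, such that the following holds. For the quadratic barycentric cost and $\omega_k=1/K$, a minimum cut can be read from the marginals of any $\delta$-optimal plan of (8), within the same bounds.*

*Proof.* We write $P$ for positive quantities bounded by a fixed polynomial in $U$. We set $\eta=U^{-c}$ and $\lambda=\eta^{-2}$, where the integer constant $c$ is chosen last.

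*From cuts to denoising.* Treat each arc $e=1,\dots,m$ as an undirected edge whose weight $w_e$ is its capacity. Twice the capacity leaving a set $S$ equals its undirected cut plus $\sum_{k\in S}(\text{capacity out of }k-\text{capacity into }k)$. Large linear terms fix the two terminals. So we must minimize $\mathrm{cut}(S)+y(S)$ for an integer vector with $|y|\le P$. Let $z^*$ minimize
$$\mathcal J(z)=\sum_{e=\{k,l\}}w_e|z_k-z_l|+\langle y,z\rangle+\tfrac12\|z\|^2.$$
For every $t$, the set $\{z^*>t\}$ minimizes $\mathrm{cut}(S)+y(S)+t|S|$ [21]. For $0<t<1/K$, integrality makes it an optimal cut of least cardinality. These sets are nested, so they all coincide. Hence $\{z>\frac1{2K}\}$ is an optimal cut whenever $\|z-z^*\|_\infty<\frac1{2K}$.

*The measures.* Vertex $k$ receives a probability vector $\bar a_k$ with one breakpoint at $\frac12+e\eta$ for each incident edge $e$. Its first and last atoms have mass $\frac12+O(P\eta)$, and its inner atoms have mass between $\eta$ and $P\eta$. The first atom is located at $0$. At the breakpoint of edge $e$, the location jumps by $w_e$ for one endpoint of $e$ and by $1$ for the other.

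One has $K^2\mathcal C=\sum_{k<l}(x_k-x_l)^2$. Expanding in jumps, $K^2W$ is an affine function plus $\sum jj'|A-A'|$. The sum runs over pairs of breakpoints $A,A'$ of different measures, with jumps $j,j'$. Near $\bar a$, a pair coming from two different edges keeps its sign.

Write $v=a-\bar a$, and let $D_{k,e}$ be the displacement of the breakpoint of $e$ in measure $k$. We obtain
$$K^2\big(W(a)-W(\bar a)\big)\ge\langle f,v\rangle+\sum_{e=\{k,l\}}w_e|D_{k,e}-D_{l,e}|,$$
with equality if $\|v\|_1<\eta/2$. Here $f$ is an integer vector with $|f|\le P$, computed from the jumps by prefix sums.

Let $\tilde y$ equal $y_k$ on the first atom of measure $k$ and zero elsewhere. Set
$$\alpha=\bar a\Big(1+\frac{f-\tilde y}\lambda\Big),\qquad\rho=\frac\lambda K,\qquad\delta=\frac1{4K^2\lambda^2}.$$
Since $\lambda\log(\alpha/\bar a)=f-\tilde y+O(P/\lambda)$,
$$\begin{aligned}K^2\big(E(a)-E(\bar a)\big)\ge{}&\sum_ew_e|D_{k,e}-D_{l,e}|+\sum_ky_kv_{k,1}\\&+\lambda\sum_k\mathrm{KL}(a_k|\bar a_k)-\frac P\lambda\|v\|_1.\end{aligned}\tag{11}$$
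When $\|v\|_1<\eta/2$, the reverse inequality holds with the sign of the last term changed.

*Reading the cut.* One has $\min E\le E(\bar a)\le P$, so $e^{-\min E/\rho}\ge1/2$. By (9), a $\delta$-optimal plan is nonzero and its normalized marginals $a$ satisfy $K^2(E(a)-\min E)\le\lambda^{-2}$.

Pinsker's inequality and (11) give $\|v\|_1\le P/\lambda$, and then $\sum_k\mathrm{KL}(a_k|\bar a_k)\le P/\lambda^2$. In particular $|v|\le P\eta\,\bar a$, so each atom contributes $(1+O(P\eta))\,v^2/(2\bar a)$ to the divergence. On inner atoms this forces $|v|\le P\sqrt\eta/\lambda$.

Put $z_k=4\lambda v_{k,1}$. Then $|z|\le P$ and $4\lambda D_{k,e}=z_k+O(P\sqrt\eta)$ for every incident edge. Keeping only the first and last atoms in the divergence, (11) gives
$$4\lambda K^2\big(E(a)-E(\bar a)\big)\ge\mathcal J(z)-P\sqrt\eta.$$
On the other hand, $|z^*|\le P$. Shifting all breakpoints of measure $k$ by $z_k^*/(4\lambda)$ gives a competitor for which the same quantity is at most $\mathcal J(z^*)+P\eta$. Therefore
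$$\tfrac12\|z-z^*\|^2\le\mathcal J(z)-\mathcal J(z^*)\le P\sqrt\eta.$$
For $c$ large, $\|z-z^*\|_\infty<\frac1{2K}$, and thresholding $z$ gives the cut. ∎

**Consequences.** Suppose the marginals in Theorem 2 could be computed with work $nL^{O(1)}$ and depth $L^{O(1)}$ for equal weights and all $K$. Minimum cut with polynomial capacities would then have near-linear work and polylogarithmic depth. We know of no such algorithm even for directed reachability; see [24].

With capacities in binary, the maximum flow value is P-hard [25], and the reduction above is in NC. So, unless $\mathrm P=\mathrm{NC}$, no NC algorithm computes $\delta$-optimal barycenter plans when $K$ is unbounded and the data and $\delta$ are given in binary.

## 6 Conclusion

For two marginals and entropies of polynomial growth, 1-D UOT has the same work and depth as balanced OT, up to powers of $\log(nU/\delta)$. The same holds for equally weighted KL barycenters of polylogarithmically many measures. With many measures, the unbalanced problem contains general minimum cut.

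The results are theoretical: the exponents have not been optimized, and we report no experiments. The depth bounds are polynomial in the number of bits of accuracy, so they do not settle the parallel complexity of exact two-marginal UOT.

## References

[1] T. Séjourné, F.-X. Vialard, G. Peyré. Faster unbalanced optimal transport: translation invariant Sinkhorn and 1-D Frank-Wolfe. AISTATS, 2022.

[2] A. J. Hoffman. On simple linear programming problems. Proc. Symp. Pure Math. 7, 1963.

[3] M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger-Kantorovich distance between positive measures. Invent. Math., 2018.

[4] C. Bonet, K. Nadjahi, T. Séjourné, K. Fatras, N. Courty. Slicing unbalanced optimal transport. arXiv:2306.07176.

[5] S. Lacoste-Julien, M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. NeurIPS, 2015.

[6] N. Bonneel, D. Coeurjolly. SPOT: sliced partial optimal transport. ACM Trans. Graph., 2019.

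[7] Y. Bai, B. Schmitzer, M. Thorpe, S. Kolouri. Sliced optimal partial transport. arXiv:2212.08049.

[8] R. Sato, M. Yamada, H. Kashima. Fast unbalanced optimal transport on a tree. arXiv:2006.02703.

[9] L. Chapel, R. Tavenard. One for all and all for one: efficient computation of partial Wasserstein distances on the line. ICLR, 2025.

[10] S. Angrick et al. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875.

[11] G. Agazzotti, A. Chambolle, C. W. Royer. A network simplex framework for discrete unbalanced optimal transport. arXiv:2610.13847.

[12] A. Jambulapati, A. Sidford, K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. arXiv:1906.00618.

[13] I. Medina, T. S. Nguyen, B. Schmitzer. Domain decomposition for entropic unbalanced optimal transport. arXiv:2410.08859.

[14] A. Aggarwal, D. Kravets, J. K. Park, S. Sen. Parallel searching in generalized Monge arrays. Algorithmica, 1997.

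[15] R. Cole. Parallel merge sort. SIAM J. Comput., 1988.

[16] R. T. Rockafellar. *Network Flows and Monotropic Optimization*. Wiley, 1984.

[17] D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA, 2019.

[18] J. Delon, J. Salomon, A. Sobolevski. Fast transport optimization for Monge costs on the circle. SIAM J. Appl. Math., 2010.

[19] X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. Numer. Math., 2003.

[20] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA, 2018.

[21] A. Chambolle, J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. Int. J. Comput. Vis., 2009.

[22] G. Carlier. On a class of multidimensional optimal transportation problems. J. Convex Anal., 2003.

[23] F. Bach. Submodular functions: from discrete to continuous domains. Math. Program., 2019.

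[24] A. Jambulapati, Y. P. Liu, A. Sidford. Parallel reachability in almost linear work and square root depth. FOCS, 2019.

[25] L. M. Goldschlager, R. A. Shaw, J. Staples. The maximum flow problem is log space complete for P. Theor. Comput. Sci., 1982.

[26] S. Iwata, L. Fleischer, S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. J. ACM, 2001.

## A Appendix of Section 4 - Barycenters

We write $e=(k,i)$ for an atom and $\omega_e=\omega_k$. The *cell* of $e$ is the interval of length $a_e$ on which $Q_k=i$.

### A.1 A modified entropy

Jensen's inequality gives $E\ge-\rho\log(nU)$. By (9), it suffices to minimize $E$ to accuracy $\delta'=\delta/(nU)$. We absorb the separable term $-\rho\sum_k\omega_k\log\alpha_k$ into $\mathcal C$. The cost remains submodular, and its oscillation is at most $3U^2$. In particular, moving a mass $x$ within one marginal changes $W$ by at most $3U^2x$.

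Optimal masses can be exponentially small, so we modify the entropy. Let $p=\lceil\log_2n\rceil+1$ and $\eta=\delta'/(8pU)$. Define
$$r(x)=x\log x-\frac{\eta p^2}{p-1}x^{1-1/p},\qquad s(x)=xr''(x)=1+\eta x^{-1/p},$$
$$R(a)=\sum_e\omega_er(a_e),\qquad E_\mu=W+\mu R.$$
Since $\sum_ia_{k,i}^{1-1/p}\le n^{1/p}\le2$, one has $0\le E-E_\rho\le\delta'/2$. The function $E_\mu$ is $\mu/\kappa$-strongly convex, and we call its minimizer $a^\mu$.

The function $s$ decreases, $xs(x)$ is increasing and concave, and $s(x/n)\le2s(x)$. Let $s_k(t)=s(a_{k,Q_k(t)})$. If an interval $I$ meets the cells of measure $k$ in lengths $y_i$, concavity gives
$$\int_Is_k\le\sum_iy_is(y_i)\le|I|\,s(|I|/n)\le2|I|\,s(|I|).\tag{12}$$

Put $\tau=(3U^3\kappa/\eta+n)^{-p}$, so that $\log(1/\tau)=O(\log^2(n\kappa U/\delta))$.

**Lemma 1.** *For $\mu\ge\rho$, every entry of $a^\mu$ is at least $\tau$.*

*Proof.* Entries are positive because $r'(0^+)=-\infty$. Let $x$ be an entry, and let $y\ge1/n$ be the largest entry of the same marginal. Moving mass from $y$ to $x$ cannot decrease $E_\mu$, so $r'(y)-r'(x)\le3U^3\kappa$. As $r'(x)=\log x+1-\eta px^{-1/p}$, this gives $\eta px^{-1/p}\le3U^3\kappa+2\eta p$. ∎

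### A.2 Stability of the path

**Lemma 2.** *On $[\rho,\infty)$, the map $\mu\mapsto a^\mu$ is locally Lipschitz, and almost everywhere*
$$\Big|\frac{d\log a^\mu_e}{d\log\mu}\Big|\le O\big(\kappa\log^2(1/\tau)\big).$$

*Proof.* Local Lipschitz continuity follows from strong convexity and Lemma 1.

Classify the values of $\mu$ by the order of the breakpoints of $a^\mu$, ties included. There are finitely many classes. For a class, let $\mathcal V$ be the space of perturbations that preserve the unit masses and the ties. The tuples with this order form an open subset of a translate of $\mathcal V$, on which $W$ is affine. So for each $v\in\mathcal V$, the quantity $\mu\langle\nabla R(a^\mu),v\rangle$ is constant on the class.

Almost every $\mu$ is a point of differentiability that is not isolated in its class. At such a point, let $a=a^\mu$ and let $\dot a$ be the derivative in $\log\mu$. Then $\dot a\in\mathcal V$ and
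$$(\dot a,v)_a=-\langle\nabla R(a),v\rangle\quad\text{for }v\in\mathcal V,\qquad(v,v')_a\triangleq\sum_d\omega_d\frac{s(a_d)}{a_d}v_dv'_d.$$

Fix an atom $e$ and put $x=a_e$. Let $v\in\mathcal V$ be defined by
$$(v,v')_a=\omega_es(x)v'_e\quad\text{for all }v'\in\mathcal V.\tag{13}$$
Since $|r'(a_d)|\le O(\log\frac1\tau)\,s(a_d)$, taking $v'=\dot a$ gives
$$\omega_es(x)|\dot a_e|\le O(\log\tfrac1\tau)\,\mathcal I,\qquad\mathcal I\triangleq\sum_d\omega_ds(a_d)|v_d|.\tag{14}$$
Taking $v'=v$ gives $0\le v_e\le x$.

Form the connected graph whose edges are the atoms and whose vertices are the distinct breakpoints, with one more vertex standing for both $0$ and $1$. The cumulative sums of $v$ define a function $G$ on the vertices, which is zero at the extra vertex. By (13), $G$ is harmonic for the conductances $\omega_ds(a_d)/a_d$, except at the ends of $e$. The maximum principle gives $|G|\le v_e\le x$.

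Let $\xi(t)$ be $x$ plus the distance from $t$ to the cell of $e$. Let $\xi_d$ be its maximum on the cell of $d$, which is attained at an end. Take the $v'\in\mathcal V$ whose cumulative sums are $G\xi$. Then $|v'_d-\xi_dv_d|\le xa_d$ and $v'_e=xv_e\le x^2$. Hence (13) yields
$$\sum_d\omega_d\frac{s(a_d)}{a_d}\xi_dv_d^2\le s(x)x^2+x\mathcal I.$$
By Cauchy-Schwarz,
$$\mathcal I^2\le\big(s(x)x^2+x\mathcal I\big)Z,\qquad Z\triangleq\sum_d\frac{\omega_ds(a_d)a_d}{\xi_d}\le\sum_k\omega_k\int_0^1\frac{s_k}\xi.$$
The set $\{\xi\le2^jx\}$ is an interval of length at most $2^{j+1}x$. By (12), each region $\{2^{j-1}x\le\xi\le2^jx\}$ contributes at most $8s(x)$. Thus $Z\le O(\log\frac1\tau)s(x)$, and $\mathcal I\le O(\log\frac1\tau)\,xs(x)$. Inserting this in (14) concludes. ∎

### A.3 Decomposition into tents

Let $\Lambda$ be a large constant multiple of $\lceil\log_2(1/\tau)\rceil$. The *tents* are
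$$\psi_{h,z}(t)=(h-|t-z|)^+,\qquad h=2^{-1},\dots,2^{-\Lambda},\quad z\in h\mathbb Z\cap(0,1).$$

**Lemma 3.** *Let $g\ge0$ be Lipschitz on $[0,1]$ with $g(0)=g(1)=0$. There are coefficients $\sigma_{h,z}\ge0$ such that $g=\sum\sigma_{h,z}\psi_{h,z}$ on the grid $2^{-\Lambda}\mathbb Z$, and*
$$h\sigma_{h,z}\le g(z),\qquad\sigma_{h,z}\le3\,\mathrm{Lip}(g),\qquad h\sigma_{h,z}^2\le3\int_{|t-z|\le3h}g'^2.$$

*Proof.* For $h=1,2^{-1},\dots,2^{-\Lambda}$, let $g^h$ be piecewise linear on $h\mathbb Z$. Its value at a node $z$ is $\min_{|t-z|\le h}g(t)$, except on the finest grid, where it is $g(z)$. Note that $g^1=0$.

For $z\in h\mathbb Z$, the value $g^{2h}(z)$ is an average of minima of $g$ over intervals that contain $[z-h,z+h]$ and lie in $[z-3h,z+3h]$, all intersected with $[0,1]$. Thus
$$0\le g^h(z)-g^{2h}(z)\le g(z)-\min_{|t-z|\le3h}g(t).$$
Set $h\sigma_{h,z}=g^h(z)-g^{2h}(z)$. The sum telescopes, and the three bounds follow, the last by Cauchy-Schwarz. ∎

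### A.4 One stage

Fix $\rho\le\mu\le200\tau^{-4}$ and write $b=a^\mu$. Let $\bar a$ be an anchor with breakpoints in $2^{-\Lambda}\mathbb Z$ and $\bar a/2\le b\le2\bar a$. A barrier keeps the iterates above a multiple of $\bar a$:
$$B(a)=\sum_e\Big(\frac{\bar a_e}{4a_e}\Big)^\Lambda,\qquad H=\mu R+B,\qquad\Gamma(a)=W(a)+H(a)-E_\mu(b).$$
One has $\Gamma\ge B$, $\Gamma(b)\le n2^{-\Lambda}$ and $\Gamma(\bar a)\le\tau^{-O(1)}$.

Call a quantity *negligible* if it is at most $(\Lambda/\tau)^{O(1)}2^{-\Lambda}$, with an exponent that does not depend on the choice of $\Lambda$. Let $\theta=\theta_0/(\kappa\Lambda^3)$ for a small absolute constant $\theta_0$. A tent is *active* if it is nonzero at some breakpoint of the current point $a$. Each level has at most $2n$ active tents.

> **Algorithm 2: MultiSweep$(a,\mu,\bar a)$**
> 1. For each active tent, in parallel, minimize
> $$q_{h,z}(S,\sigma)=W(a+v)-W(a)+\langle\nabla H(a),v\rangle+8\mu hs(h)\sigma^2,\quad v=v(S,\sigma\psi_{h,z}),$$
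> over $S\subset[K]$ and $\sigma\in\{0\}\cup\{\pm48\theta2^{-j}:0\le j\le\Lambda\}$. Call the minimum $q^*_{h,z}\le0$.
> 2. Split the tents into $2\Lambda$ groups, by $h$ and by the parity of $z/h$.
> 3. Apply all moves of the group with the smallest sum of $q^*$.
> 4. Round the breakpoints to $2^{-\Lambda}\mathbb Z$.

**Lemma 4.** *If $a$ has its breakpoints on the grid and $\Gamma(a)\le\Gamma(\bar a)+1$, the output $a^+$ satisfies*
$$\Gamma(a^+)\le\Big(1-\frac\theta{8K\Lambda}\Big)\Gamma(a)+\text{negligible}.$$

*Proof.* Since $B(a)\le\tau^{-O(1)}\le2^\Lambda$, one has $a\ge\bar a/8$. Hence $b\le16a$, $a\ge\tau/16$ and $|\nabla H(a)|\le(\Lambda/\tau)^{O(1)}$.

*Effect of a group.* Its tents have supports with disjoint interiors, and each move maps its support onto itself. The changes of $W$ therefore add up. The total perturbation satisfies $|v|\le48\theta a$.

Since $r''\le4s(a_e)/a_e$ on $[a_e/2,\infty)$, the Taylor remainder of $R$ is at most $2\sum_e\omega_es(a_e)v_e^2/a_e$. By Jensen's inequality on each cell and by (12), this is at most $\sum8hs(h)\sigma^2$, summed over the group. The Taylor remainder of $B$ is $O(\Lambda^2\theta^2)B(a)$, and rounding has a negligible effect. So
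$$\Gamma(a^+)\le\big(1+O(\Lambda^2\theta^2)\big)\Gamma(a)+\frac1{2\Lambda}\sum_{\text{active}}q^*_{h,z}+\text{negligible}.\tag{15}$$

*A family of competitors.* Use the notation of Proposition 4. Apply Lemma 3 to $\theta g_S$ for each proper $S$, and to the positive and negative parts of $\theta g_{[K]}$. Discard inactive tents, which vanish at all breakpoints. This gives moves $(h,z,S,\sigma)$ to which Proposition 4 applies, with $|\sigma|\le48\theta$. Each tent occurs at most $K$ times, because at most $K$ of the $g_S$ are nonzero at $z$.

The nonzero $g_S(t)$ are the smallest of the $D_k(t)$ and the gaps between consecutive ones. Hence $\sum_Sg_S'^2\le4\sum_kD_k'^2$ almost everywhere. For a given tent, Lemma 3 gives
$$\sum h\sigma^2\le12\,\theta^2\sum_k\int_{|t-z|\le3h}D_k'^2.$$

On the cell of $e$, the slope $D_k'$ equals $(b_e-a_e)/a_e$. At level $h$, the intervals $|t-z|\le3h$ of the active tents meet this cell in total length at most $12y$, where $y=\min(a_e,nh)$. Moreover $ys(h)\le2ys(y)\le2a_es(a_e)$. Summing over levels, we get
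$$\sum_{\text{moves}}8\mu hs(h)\sigma^2\le O(\mu\theta^2\kappa\Lambda)\,\chi,\qquad\chi\triangleq\sum_e\omega_es(a_e)\frac{(b_e-a_e)^2}{a_e}.$$
On the other hand, $r''\ge s(a_e)/(64a_e)$ on $(0,16a_e]$ and $B$ is convex, so
$$\langle\nabla H(a),b-a\rangle\le H(b)-H(a)-\mu\chi/128.$$
For $\theta_0$ small, these two bounds and Proposition 4 yield
$$\sum_{\text{moves}}q_{h,z}(S,\sigma)\le\theta\big(\Gamma(b)-\Gamma(a)\big).\tag{16}$$

*Discrete slopes.* The function $q_{h,z}(S,\cdot)$ is convex and vanishes at $0$. If $|\sigma|\ge48\theta2^{-\Lambda}$, rounding $\sigma$ towards zero to an allowed slope shows that $q_{h,z}(S,\sigma)\ge2q^*_{h,z}$. For smaller slopes, $-q_{h,z}(S,\sigma)$ is negligible. There are at most $2nK\Lambda$ moves, so (16) gives
$$\sum_{\text{active}}q^*_{h,z}\le-\frac\theta{2K}\Gamma(a)+\text{negligible}.$$
Insert this in (15). The term $O(\Lambda^2\theta^2)$ is at most $\theta/(8K\Lambda)$ for $\theta_0$ small, which concludes. ∎

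### A.5 Proof of Theorem 2

Start a stage from $\bar a$. By induction, the hypothesis of Lemma 4 holds at every sweep. After $O(K\kappa\Lambda^5)$ sweeps, $\Gamma$ is negligible. If $\Lambda/\log(1/\tau)$ is large enough, then $\Gamma\le\tau^4/200\le\delta'/2$. Strong convexity gives $\|a-a^\mu\|_\infty\le\tau/10$, so by Lemma 1 every entry is correct within ten percent.

By Lemma 2, we may then decrease $\log\mu$ by a small multiple of $1/(\kappa\Lambda^2)$ and use $a$ as the next anchor.

We begin at $\mu=200\tau^{-4}$. The uniform vectors minimize $R$, so their gap for $E_\mu$ is at most $3U^2$. By strong convexity they are within $\tau/10$ of $a^\mu$, and after rounding they form a valid anchor. After $O(\kappa\Lambda^3)$ stages we finish at $\mu=\rho$, with a $\delta'$-minimizer $a$ of $E$. We return its monotone plan multiplied by $e^{-E(a)/\rho}$.

It remains to bound the cost of a sweep. Suppose an active tent has $n_{h,z}$ breakpoints inside its support. Evaluating $q_{h,z}$ requires sorting these breakpoints and querying $\mathcal C$ at $O(n_{h,z})$ points. This takes work $n_{h,z}(K\Lambda)^{O(1)}$ and depth $(K\Lambda)^{O(1)}$.

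For each slope, $q_{h,z}(\cdot,\sigma)$ is submodular. A submodular function on $K$ elements can be minimized deterministically with $K^{O(1)}$ evaluations and operations [26]. All tents and slopes are handled in parallel, and $\sum n_{h,z}\le2n\Lambda$. A sweep therefore has work $n(K\Lambda)^{O(1)}$ and depth $(K\Lambda)^{O(1)}$. Since $K\le\kappa$ and $\Lambda\le(\kappa L)^{O(1)}$, the theorem follows. ∎
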